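# Convergence of universally consistent learning rules when the Bayes function is not unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universally consistent rule attains the Bayes risk for every distribution. Convergence of its predictions is usually proved under the extra assumption that the Bayes function is unique. We show that no method of breaking ties can remove this assumption. In classification and in quantile regression, every consistent rule has a distribution for which, on all but an arbitrarily small part of the input space, every Bayes function is a limit point. For finitely many labels, we determine exactly which targets admit a convergent rule: those containing a lower semicontinuous set-valued map. In particular, a classifier can always converge if it may miss the Bayes risk by a fixed $\varepsilon>0$. We also construct a deterministic, universally consistent classifier whose outputs on two independent samples agree asymptotically for every distribution.

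## 1 Introduction

Consider an input $X$ and an output $Y$ with unknown joint distribution $\mathrm P$, and write $\eta(x)=\mathrm P(\,\cdot\,|x)$ for the conditional law of $Y$. A learning rule turns $n$ independent observations into a function $f_{D,n}$. Given a loss $L$, the rule is *universally consistent* if the risk $\mathcal R_{\mathrm P}(f_{D,n})$ tends to the Bayes risk for all $\mathrm P$, where
$$\mathcal R_{\mathrm P}(f)=\mathbb E_{\mathrm P}L(Y,f(X)).$$
Such rules have been known since Stone [16]; see also [4, 14].

Consistency concerns the risk, and does not say that the predictions settle down. As an illustration, let $Y\in\{0,1\}$ record which of two treatments works better for a patient with covariates $X$. On a subgroup where the treatments are equivalent, both recommendations are optimal. A consistent rule may therefore recommend one treatment to the whole subgroup, switch to the other when more data arrive, and continue to switch forever. One would prefer a rule that eventually commits to one optimal policy, no matter which.

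The distribution-free results on convergence of predictions exclude such ties. Stone's theorem on conditional quantiles [16] places the estimate asymptotically between the lower and the upper quantile, and gives a limit when the two coincide. For support vector machines, convergence in probability [14, Thm. 9.7], in $L_1$ [6, Thm. 3.2], and in $L_p$ [10] is proved for a unique Bayes function. Otherwise one bounds the distance to the *set* of Bayes functions [15].

There are reasons to expect that a better rule would not need uniqueness. Without covariates, the sample quantile oscillates when the quantile is not unique, but Feldman and Tucker [5] showed that a slowly vanishing shift of the level yields a consistent estimator of the lower quantile. A similar offset handles flat parts in level set estimation under known smoothness [13]. This leads to the following question.

> Is there a universally consistent rule whose predictions converge for every distribution?

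A second question is whether two independent samples must eventually lead to the same predictions. Their probability of disagreement is the *classification instability* of Sun, Qiao and Cheng [17], who obtained its rate under smoothness and margin conditions that rule out ties. To our knowledge, neither question has been answered without distributional assumptions. The slow-rate theorems [3, 4] do not decide them, since no rate is requested.

We answer both questions. The first answer is negative (Theorem 2.2). In the illustration, every consistent rule has a single distribution, with continuous $\eta$, under which the expected share of patients assigned to the first treatment is below $1\%$ infinitely often and above $99\%$ infinitely often. Theorem 2.4 identifies the exact obstruction for finitely many labels, and shows that it disappears once an excess risk $\varepsilon>0$ is tolerated. The second answer is positive (Theorem 2.8), and the two runs need not share a random seed.

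The results are stated and compared in Section 2. Section 3 contains the proofs, preceded by a continuity lemma on which both impossibility arguments rest.

## 2 Main results

We work in the following setting.

**Assumption 2.1.** The input space is $\mathcal X=[0,1]$, with Lebesgue measure $\lambda$. The label space $\mathcal Y$ and the action space $(\mathcal A,d)$ are complete separable metric spaces, and $d\le1$. Loss functions $L:\mathcal Y\times\mathcal A\to[0,\infty)$ are continuous.

An unbounded metric is replaced by $\min\{d,1\}$. Every uncountable complete separable metric space, such as a Euclidean space, is Borel isomorphic to $[0,1]$. Our conclusions on the existence of consistent and convergent rules therefore hold for all such input spaces.

The set $\mathcal M_1(\mathcal Y)$ of Borel probability measures carries the weak topology. We write $\mu$ for the law of $X$ and
$$d_\mu(f,g)=\int d(f(x),g(x))\,\mu(dx).$$
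This is a complete metric on measurable functions modulo null sets. Let $D=((X_i,Y_i))_{i\ge1}$ be an i.i.d. sequence from $\mathrm P$. A *rule* is a sequence of predictions $f_{D,n}(x)\in\mathcal A$, each measurable in $x$ and the first $n$ observations. A *randomized* rule may also use a seed that is independent of the data and may be the same for all $n$.

A rule is *consistent* for $\mathrm P$ if $\mathcal R_{\mathrm P}(f_{D,n})\to\mathcal R^*_{\mathrm P}:=\inf_f\mathcal R_{\mathrm P}(f)$ in probability. It *converges* for $\mathrm P$ if $d_\mu(f_{D,n},f_{\mathrm P})\to0$ in probability for some measurable $f_{\mathrm P}$. The limit may depend on $\mathrm P$ in any way. Finally, put
$$L(Q,a)=\int L(y,a)\,Q(dy),\qquad \Gamma_L(Q)=\operatorname*{arg\,min}_{a\in\mathcal A}L(Q,a).$$

### 2.1 Consistent rules

We call $L$ *distance-like* if $\mathcal A=\mathcal Y$, $L(y,y)=0$, and $\inf\{L(y,a):d(y,a)\ge r\}>0$ for all $y$ and all $r>0$. For such a loss, a single distribution with two optimal actions prevents convergence.

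**Theorem 2.2.** *Let $L$ be distance-like, let $\pi\in\mathcal M_1(\mathcal Y)$ have compact support, and let $S\subset\Gamma_L(\pi)$ be nonempty and compact. Consider a possibly randomized rule that is consistent for every $\mathrm P$ with $\mu=\lambda$ and compactly supported $Y$. For every $\gamma\in(0,1)$, there is such a $\mathrm P$ with the following properties.*

*(a) The map $x\mapsto\eta(x)$ is continuous in total variation, and stays within total variation distance $\gamma$ of $\pi$.*

*(b) The set $T=\{x:\eta(x)=\pi\}$ satisfies $\lambda(T)\ge1-\gamma$.*

*(c) For every measurable $g:[0,1]\to S$,*
$$\liminf_{n\to\infty}\ \mathbb E\int_T d\big(f_{D,n}(x),g(x)\big)\,dx=0 .$$

**Remarks:** (i) Suppose $S$ has two points and $\gamma<1/2$. Applying (c) to two constant functions shows that the prediction at a new input does not even converge in distribution. Allowing a random limit thus does not help.

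(ii) Continuity in (a) cannot be improved to any prescribed modulus $\omega$. In binary classification with $\mu=\lambda$, suppose that $\mathrm P(Y=1|x)$ has modulus $C\omega$, with $C$ unknown. The histogram estimate with $\lceil n^{1/4}\rceil$ equal cells has uniform error $O(b_n)$ almost surely, where $b_n=\omega(n^{-1/4})+n^{-1/4}$. Thresholding it at $\frac12+\sqrt{b_n}$ gives a universally consistent rule that converges for all these distributions. This is the offset idea of [5, 13].

**Example 2.3.** [Classification and regression.] The theorem applies with $S=\Gamma_L(\pi)$ in each of these cases.

- The 0–1 loss on finitely many labels, with $\pi$ uniform and $S=\mathcal Y$.
- The $\tau$-pinball loss on $\mathbb R$, with $\pi=\tau\delta_0+(1-\tau)\delta_1$ and $S=[0,1]$.
- Huber's loss with threshold $1$, with $\pi=\frac12(\delta_{-2}+\delta_2)$ and $S=[-1,1]$.
- The squared geodesic distance on a sphere, with $\pi$ uniform on the two poles and $S$ the equator.

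By the second case, the uniqueness assumption in [14, Thm. 9.7] and [6, Thm. 3.2] cannot be removed by changing the kernel, the regularization, or the learning method. $\blacktriangleleft$

### 2.2 Convergent rules

We now allow an arbitrary *target* $\Gamma$, which assigns to each $Q\in\mathcal M_1(\mathcal Y)$ a nonempty closed set $\Gamma(Q)\subset\mathcal A$ of acceptable predictions. Recall that a set-valued map $\Psi$ is *lower semicontinuous* if $\{Q:\Psi(Q)\cap O\ne\emptyset\}$ is open for every open $O\subset\mathcal A$.

**Theorem 2.4.** *Consider the following statements.*

*(a) There is a lower semicontinuous $\Psi$ with $\emptyset\ne\Psi(Q)\subset\Gamma(Q)$ for all $Q$.*

*(b) There is a deterministic rule such that, for every $\mathrm P$, we have $d_\mu(f_{D,n},f_{\mathrm P})\to0$ almost surely, where $f_{\mathrm P}$ is a nonrandom measurable function with $f_{\mathrm P}(x)\in\Gamma(\eta(x))$ for $\mu$-almost all $x$.*

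*(c) There is a randomized rule such that, for every $\mathrm P$ with $\mu=\lambda$ and a new input $X$, the law of $(X,f_{D,n}(X))$ converges weakly, and almost every pair $(x,a)$ under the limit law satisfies $a\in\Gamma(\eta(x))$.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). If $\mathcal Y$ is finite, all three statements are equivalent.*

**Remarks:** (i) No convexity of $\Psi(Q)$ is needed, and $\Gamma$ need not have a continuous selection. (ii) For infinite $\mathcal Y$, the theorem gives a necessary condition on every finite subset of $\mathcal Y$. We do not claim that (a) itself is necessary in that case.

**Example 2.5.** [Conditional functionals.] Let $\mathcal Y$ be finite and $\Gamma(Q)=\{t(Q)\}$. Then $x\mapsto t(\eta(x))$ can be estimated consistently in $d_\mu$ for all $\mathrm P$ *if and only if $t$ is continuous*.

Already for $\mathcal Y=\{0,1\}$, this excludes the lower conditional quantile, the upper conditional quantile, and the midpoint between them. It also excludes the conditional interquartile range under any convention for ties, and the level set $\{x:\mathrm P(Y=1|x)>\frac12\}$. In particular, the theorem of Feldman and Tucker has no distribution-free analogue in regression. $\blacktriangleleft$

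In the next two examples, $\mathcal A$ is compact and $L$ is bounded. The regret
$$\operatorname{reg}(Q,a)=L(Q,a)-\min_bL(Q,b)$$
is then jointly continuous. For any $\kappa>0$, choosing at each $x$ the first point of a dense sequence with regret below $\kappa$ gives a measurable function. Hence
$$\mathcal R_{\mathrm P}(f)-\mathcal R_{\mathrm P}^*=\int\operatorname{reg}(\eta(x),f(x))\,\mu(dx).\tag{1}$$
By dominated convergence, $\mathcal R_{\mathrm P}$ is continuous with respect to $d_\mu$.

**Example 2.6.** [Consistency up to $\varepsilon$.] For $\varepsilon>0$, let $\Gamma(Q)=\{a:\operatorname{reg}(Q,a)\le\varepsilon\}$. It contains the lower semicontinuous map $\Psi(Q)=\{a:\operatorname{reg}(Q,a)<\varepsilon\}$. Thus there is a deterministic rule that converges almost surely for every $\mathrm P$ and satisfies
$$\lim_{n\to\infty}\mathcal R_{\mathrm P}(f_{D,n})\le\mathcal R^*_{\mathrm P}+\varepsilon\qquad\text{almost surely.}\qquad\blacktriangleleft$$

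**Example 2.7.** [Exact consistency.] Let $\mathcal Y$ be finite. By (1), a rule that is consistent and convergent for every $\mathrm P$ exists if and only if $\Gamma_L$ satisfies (a).

If $\mathcal A$ is finite too, this happens only in the trivial case where one action is optimal for every $Q$. Indeed, an action in $\Psi(Q)$ remains optimal near $Q$. So $\min_bL(\cdot,b)$ is locally affine, hence affine, on the simplex. The regret of an action that is optimal at an interior point is then a nonnegative affine function with an interior zero, and therefore vanishes. This covers every cost-sensitive, abstaining or structured prediction problem with finitely many labels and actions.

For a distance-like loss on a compact, possibly infinite $\mathcal Y$, such a rule exists if and only if $\Gamma_L(Q)$ is always a singleton. Necessity is Theorem 2.2. For sufficiency, a unique minimizer depends continuously on $Q$, and Theorem 2.4 applies. $\blacktriangleleft$

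### 2.3 Reproducible rules

Convergence requires agreement between all large sample sizes. The next theorem shows that agreement over any prescribed range of sample sizes is compatible with exact consistency.

**Theorem 2.8.** *Let $\mathcal A$ be finite, let $L$ be bounded, and let $\sigma:\mathbb N\to\mathbb N$ satisfy $\sigma(n)\ge n$. There is a deterministic rule such that, for every $\mathrm P$, we have $\mathcal R_{\mathrm P}(f_{D,n})\to\mathcal R^*_{\mathrm P}$ almost surely and*
$$\max_{n\le m\le\sigma(n)}\mu\big\{x:f_{D,n}(x)\ne f_{D',m}(x)\big\}\longrightarrow0\qquad\text{almost surely.}$$
*Here $D$ and $D'$ are any two i.i.d. sequences from $\mathrm P$ on a common probability space.*

**Remarks:** (i) With $D'$ independent of $D$ and $m=n$, the classification instability tends to zero for every distribution. With $D'=D$, a vanishing fraction of predictions changes when the sample grows from $n$ to, say, $2^n$. (ii) The proof shows that this rule converges whenever $\mu$ is purely atomic. The impossibility in Example 2.7 therefore needs an uncountable input space.

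### 2.4 Comparison of convergent and reproducible rules

For classification with at least two labels, the results give the following picture. Every requirement is imposed for all $\mathrm P$.

| | excess risk $\to0$ | limiting excess risk $\le\varepsilon$ |
|---|---|---|
| agreement between sizes $n$ and $m\in[n,\sigma(n)]$ | possible | possible |
| convergence of the predictions | impossible | possible |

For convex losses, a tolerance $\varepsilon$ can be spent on smoothing. For instance, the logistic approximation of the median pinball loss used in [6] is within $\varepsilon$ of that loss and is strictly convex, so its minimizer is unique. For a finite action space this route is closed, because a continuous map from the simplex into $\mathcal A$ is constant. Example 2.6 instead uses a tie-breaking decision that depends on the whole distribution.

The positive results are existence statements for each fixed $\mathrm P$. They give no uniform rates, and the rule in Theorem 2.4 is not meant to be computationally efficient.

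## 3 Proofs

Let $\mathcal P_k$ be the partition of $[0,1]$ into $2^k$ half-open dyadic intervals, the last of which is closed. A *step function* is a function that is constant on the cells of some $\mathcal P_k$. Step functions with values in a dense subset of $\mathcal A$ are $d_\mu$-dense for every $\mu$, because these partitions generate the Borel $\sigma$-algebra. When $\mu=\lambda$, we write $\mathbb E_\eta$ for the expectation under the conditional law $\eta$.

### 3.1 Weak continuity of the law of a sample

The following lemma says that a sample of fixed size cannot distinguish a rapidly oscillating mixture from its average. Hiding structure at fine scales is familiar from slow-rate theorems [3]. The use of Baire category to rule out estimators and tests goes back to [11, 2].

**Lemma 3.1.** *Let $\kappa_1,\dots,\kappa_M$ be Markov kernels from $[0,1]$ to $\mathcal Y$. For a measurable function $w$ from $[0,1]$ to the probability simplex in $\mathbb R^M$, put $\eta_w=\sum_jw_j\kappa_j$. If $w^{(m)}\to w$ weakly in $L_2(\lambda;\mathbb R^M)$, then*
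$$\mathbb E_{\eta_{w^{(m)}}}G\longrightarrow\mathbb E_{\eta_w}G$$
*for every bounded measurable function $G$ of the first $n$ observations.*

**Proof.** Integrating out the labels gives
$$\mathbb E_{\eta_w}G=\sum_{j_1,\dots,j_n}\int_{[0,1]^n}G_{j_1,\dots,j_n}(x)\prod_{i=1}^nw_{j_i}(x_i)\,dx,$$
where the functions $G_{j_1,\dots,j_n}$ are bounded and do not depend on $w$. If such a function is a product of bounded functions of one variable, the corresponding integral converges. Linear combinations of these products are dense in $L_1([0,1]^n)$, and the weights are bounded by $1$. Hence every integral converges. $\blacksquare$

For a randomized rule, we apply the lemma after averaging over the seed.

### 3.2 Proof of Theorem 2.2

Let $\mathcal Y_0=\operatorname{supp}\pi\cup S$, and write $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$. For a $\|\cdot\|$-continuous map $\eta:[0,1]\to\mathcal M_1(\mathcal Y_0)$, let $T_\eta=\{\eta=\pi\}$. Let $\Theta$ be the set of these maps with $\lambda(T_\eta)\ge1-\gamma$, equipped with the uniform metric. If $\eta_m\to\eta$ uniformly, then
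$$\limsup_m\mathbf 1_{T_{\eta_m}}\le\mathbf 1_{T_\eta}.\tag{2}$$
By Fatou's lemma, $\Theta$ is closed and hence complete. It contains the constant map $\pi$.

Let $\mathcal G$ be the countable set of step functions with values in a fixed countable dense subset of $S$. For $g\in\mathcal G$ and $N\in\mathbb N$, define
$$e_n(\eta,g)=\int_{T_\eta}\mathbb E_\eta\, d(f_{D,n}(x),g(x))\,dx,\qquad O_{g,N}=\bigcup_{n\ge N}\{\eta\in\Theta:e_n(\eta,g)<1/N\}.$$
Replacing $\eta$ by $\eta'$ changes the integrand by at most $n\sup_x\|\eta(x)-\eta'(x)\|$. Together with (2), this shows that $e_n(\cdot,g)$ is upper semicontinuous. So $O_{g,N}$ is open.

Parts 1–3 show that $O_{g,N}$ is dense. By Baire's theorem, the intersection of all these sets is then dense, and we pick $\eta$ in it within distance $\gamma$ of $\pi$. This gives (a), (b), and (c) for $g\in\mathcal G$. Approximation in $d_\lambda$ extends (c) to every measurable $S$-valued $g$.

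**Part 1:** *The maps with $\lambda(T_\eta)>1-\gamma$ are dense in $\Theta$.* The constant map has this property. For any other $\eta\in\Theta$, the continuous function $b(x)=\|\eta(x)-\pi\|$ takes both the value zero and a positive value. For $s>0$, put
$$\eta^s=\pi+(1-s/b)_+(\eta-\pi),$$
with $\eta^s=\pi$ where $b=0$. This map is continuous and within $s$ of $\eta$. It equals $\pi$ on $T_\eta$ and on the nonempty open set $\{0<b<s\}$, which proves the claim.

**Part 2:** *A small perturbation forces the rule to follow $g$.* Fix $\eta$ as in Part 1, put $T=T_\eta$, and let $r\in(0,1)$. Choose
$$0<\beta<\min\{\lambda(T)-(1-\gamma),\,1/(2N)\}.$$
Let $v\ge0$ be continuous and $1$-periodic, with $v(0)=0$, $\int_0^1v=1$, and $\lambda\{x\in[0,1]:v(x)>0\}\le\beta$. Set $\alpha=r/\max v\in(0,1)$ and
$$\eta'(x)=(1-\alpha)\eta(x)+\alpha\delta_{g(x)}.$$
Let $\mathrm P'$ be the corresponding distribution. Its Bayes risk is finite, since $\mathcal Y_0$ is compact.

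For $x\in T$, the action $g(x)$ is optimal for $\eta(x)=\pi$, and $L(g(x),g(x))=0$. Therefore
$$L(\eta'(x),a)-L(\eta'(x),g(x))\ge\alpha L(g(x),a)\qquad\text{for all }a\in\mathcal A .$$
Comparing any $f$ with the function that equals $g$ on $T$ and $f$ elsewhere gives
$$\mathcal R_{\mathrm P'}(f)-\mathcal R^*_{\mathrm P'}\ge\alpha\int_TL(g(x),f(x))\,dx .$$
The function $g$ has finitely many values and $L$ is distance-like. So for every $s>0$ there is $C_s$ with $d(g(x),a)\le s+C_sL(g(x),a)$ for all $x$ and $a$. Consistency for $\mathrm P'$ now implies that $\int_Td(f_{D,n},g)\,dx\to0$ in probability, and thus in mean. Fix $n\ge N$ such that
$$\mathbb E_{\eta'}\int_Td(f_{D,n},g)\,dx<\frac1{2N}.\tag{3}$$

**Part 3:** *The ties can be restored without destroying (3).* Define
$$\eta_m(x)=\big(1-\alpha v(2^mx)\big)\eta(x)+\alpha v(2^mx)\,\delta_{g(x)}.$$
For large $m$, the function $v(2^m\cdot)$ vanishes at all jumps of $g$, so $\eta_m$ is continuous. It is within $r$ of $\eta$, and it equals $\eta$ outside a set of measure at most $\beta$. Hence $\eta_m\in\Theta$ and
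$$e_n(\eta_m,g)\le\beta+\mathbb E_{\eta_m}\int_Td(f_{D,n},g)\,dx .$$
The functions $v(2^m\cdot)$ are uniformly bounded and have average $1$ on each cell of $\mathcal P_m$. They therefore converge weakly to $1$. By Lemma 3.1, the last expectation converges to the left-hand side of (3). Thus $\eta_m\in O_{g,N}$ for large $m$. Since $r$ was arbitrary, $O_{g,N}$ is dense. $\blacksquare$

### 3.3 Proof of Theorem 2.4: construction of the rule

The implication (b) $\Rightarrow$ (c) is immediate. To prove (a) $\Rightarrow$ (b), we define $f_{\mathrm P}$ by successive approximation, as in Michael's selection theorem [12]. At each step we take the first candidate that satisfies certain non-strict inequalities. This candidate can be identified from data by tests with a vanishing tolerance, a device used in [1, 2].

**Part 1:** *Candidates.* Choose a convergence-determining sequence of continuous functions $\phi_j:\mathcal Y\to[-1,1]$, and let $\phi=(2^{-j}\phi_j)_{j\ge1}$. Then $\|\phi\|_{\ell_2}\le1$, and
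$$\varrho(Q,Q')=\Big\|\int\phi\,d(Q-Q')\Big\|_{\ell_2}$$
metrizes weak convergence. For $l\in\mathbb N$, define
$$u(a,Q)=\operatorname{dist}(a,\Psi(Q)),\qquad u_l(a,Q)=\sup_{Q'}\big(u(a,Q')-l\varrho(Q,Q')\big).$$
These functions take values in $[0,1]$ and are $1$-Lipschitz in $a$. Moreover, $u_l$ is $l$-Lipschitz in $Q$. Lower semicontinuity of $\Psi$ makes $u(a,\cdot)$ upper semicontinuous, so $u_l\downarrow u$. In particular, $u$ is Borel measurable.

Fix an enumerated countable dense set $\mathcal A_0\subset\mathcal A$. A *candidate* is a pair $c=(f,l)$, where $f:[0,1]\to\mathcal A_0$ is constant on the cells of $\mathcal P_l$. Enumerate the candidates as $c_1,c_2,\dots$. For $k\ge l$, put
$$U_k(c,\mathrm P)=\sum_{I\in\mathcal P_k:\ \mu(I)>0}\mu(I)\,u_l\big(f(I),\mathrm P(Y\in\cdot\,|X\in I)\big).$$
Martingale convergence, applied to each $\phi_j(Y)$, gives
$$\lim_{k\to\infty}U_k(c,\mathrm P)=\int u_l(f,\eta)\,d\mu .\tag{4}$$

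**Part 2:** *The limit.* Let $g_0$ be a fixed constant function. For $j\ge1$, call $c=(f,l)$ *admissible at step $j$* if
$$\sup_{k\ge l}U_k(c,\mathrm P)\le2^{-j}\qquad\text{and}\qquad d_\mu(f,g_{j-1})\le2^{2-j}.\tag{5}$$
Let $g_j$ be the function in the first admissible candidate. By (4) and $u\le u_l$,
$$\int u(g_j,\eta)\,d\mu\le2^{-j},\tag{6}$$
and this also holds for $j=0$.

We check by induction that an admissible candidate exists. Put $\beta=2^{-j-1}$, and let $h(x)$ be the first $a\in\mathcal A_0$ with
$$u(a,\eta(x))<\beta\qquad\text{and}\qquad d(a,g_{j-1}(x))<u(g_{j-1}(x),\eta(x))+\beta .$$
Such an $a$ exists: take a point of $\Psi(\eta(x))$ that attains the distance from $g_{j-1}(x)$ up to $\beta/2$, and approximate it from $\mathcal A_0$. The function $h$ is measurable. Choose an $\mathcal A_0$-valued step function $f$ with $d_\mu(f,h)<\beta$. Using (6) for $j-1$, we obtain
$$\int u(f,\eta)\,d\mu<2^{-j},\qquad d_\mu(f,g_{j-1})<2^{1-j}+2^{-j}.$$
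For some $l_0$, we then have $\int u_{l_0}(f,\eta)\,d\mu<2^{-j}$ and $(f,l_0)$ is a candidate. By (4), $U_k((f,l_0),\mathrm P)\le2^{-j}$ for all $k$ beyond some $l\ge l_0$. Since $u_l\le u_{l_0}$, the candidate $(f,l)$ is admissible.

By (5), the sequence $(g_j)$ is Cauchy. Its limit $f_{\mathrm P}$ satisfies $d_\mu(g_j,f_{\mathrm P})\le2^{2-j}$. By (6), $u(f_{\mathrm P},\eta)=0$ almost everywhere. As $\Gamma$ has closed values containing those of $\Psi$, we get $f_{\mathrm P}(x)\in\Gamma(\eta(x))$ almost everywhere.

**Part 3:** *The rule.* Let $\mathrm D_n$ be the empirical measure and $\mu_n$ its first marginal. Put $k_n=\lfloor\frac14\log_2n\rfloor$ and $\theta_n=n^{-1/4}$. Start with $\hat g_0=g_0$. For $j=1,\dots,k_n$, find the first $c=(f,l)$ among $c_1,\dots,c_n$ with $l\le k_n$ and
$$\max_{l\le k\le k_n}U_k(c,\mathrm D_n)\le2^{-j}+\theta_n,\qquad d_{\mu_n}(f,\hat g_{j-1})\le2^{2-j}+\theta_n .\tag{7}$$
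Set $\hat g_j=f$, or $\hat g_j=\hat g_{j-1}$ if there is no such candidate. The output is $f_{D,n}=\hat g_{k_n}$.

To control the sampling error, define
$$\Delta_n=\sum_{I\in\mathcal P_{k_n}}\Big(|\mu_n(I)-\mu(I)|+\Big\|\int\mathbf 1_I(x)\phi(y)\,d(\mathrm D_n-\mathrm P)\Big\|_{\ell_2}\Big).$$
We have $\mathbb E\Delta_n\le2\sum_I\sqrt{\mu(I)/n}\le2n^{-3/8}$. Changing one observation changes $\Delta_n$ by at most $4/n$. By McDiarmid's inequality, $\Delta_n>3n^{-3/8}$ has probability at most $\exp(-n^{1/4}/8)$. Hence, almost surely, $(k_n+1)\Delta_n\le\theta_n$ for all large $n$.

Consider a cell with true and empirical masses $p,\hat p>0$ and conditional laws $Q,\hat Q$. Then
$$|\hat p\,u_l(a,\hat Q)-p\,u_l(a,Q)|\le|\hat p-p|+lp\,\varrho(\hat Q,Q)\le(l+1)|\hat p-p|+l\Big\|\int\phi\,d(\hat p\hat Q-pQ)\Big\|_{\ell_2}.$$
If one of the masses is zero, the contribution of the cell is at most $|\hat p-p|$. The sum defining $\Delta_n$ can only decrease when the partition is made coarser. Therefore, almost surely for all large $n$,
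$$|U_k(c,\mathrm D_n)-U_k(c,\mathrm P)|\le\theta_n,\qquad|d_{\mu_n}(f,f')-d_\mu(f,f')|\le\theta_n,\tag{8}$$
simultaneously for all candidates with $l\le k\le k_n$ and all $f,f'$ that are constant on the cells of $\mathcal P_{k_n}$.

**Part 4:** *Convergence.* Fix a data sequence for which (8) eventually holds. We claim that, for each fixed $j$, $\hat g_j=g_j$ for all large $n$. This is true for $j=0$; suppose it is true for $j-1$. By (8), the first admissible candidate at step $j$ eventually passes (7). Each of its finitely many predecessors violates one of the inequalities in (5) by a fixed positive amount, in the first case at a fixed $k$. It fails (7) once $k_n$ is large enough and $2\theta_n$ is below that amount. This proves the claim.

At every step $i\le k_n$, whether or not it has stabilized, (7) and (8) give $d_\mu(\hat g_i,\hat g_{i-1})\le2^{2-i}+2\theta_n$. Thus, for fixed $j$ and large $n$,
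$$d_\mu(f_{D,n},f_{\mathrm P})\le d_\mu(\hat g_{k_n},\hat g_j)+d_\mu(g_j,f_{\mathrm P})\le2^{3-j}+2k_n\theta_n .$$
Letting $n\to\infty$ and then $j\to\infty$ proves (b). $\blacksquare$

### 3.4 Proof of Theorem 2.4: necessity

Let $\mathcal Y$ be finite and assume (c). We identify $\mathcal M_1(\mathcal Y)$ with the probability simplex. Let $\mathcal H$ be the set of measurable maps $\eta:[0,1]\to\mathcal M_1(\mathcal Y)$, modulo null sets, with the weak topology of $L_2$. This space is compact and metrizable.

Let $\nu_{n,\eta}$ be the law of $(X,f_{D,n}(X))$, and let $\nu_\eta$ be its limit. All these laws have first marginal $\lambda$. Consider
$$\Phi:\mathcal H\to L_2\times\mathcal M_1([0,1]\times\mathcal A),\qquad\Phi(\eta)=(\eta,\nu_\eta),$$
where the factor $L_2$ carries its *norm* topology. By Lemma 3.1, $\eta\mapsto\nu_{n,\eta}$ is continuous. Averaging $\eta$ over the cells of $\mathcal P_n$ is weak-to-norm continuous, and these averages converge to $\eta$ in norm. Hence $\Phi$ is a pointwise limit of continuous maps.

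We use the following theorem of Baire: a pointwise limit of continuous maps from a nonempty complete metric space into a separable metric space has a point of continuity [8, Sec. 24]. It applies to the restriction of $\Phi$ to any nonempty compact subset of $\mathcal H$. Points of weak-to-norm continuity are used in a similar way in the theory of differential inclusions [9].

**Part 1:** *Contamination neighborhoods.* For $\pi,Q\in\mathcal M_1(\mathcal Y)$, let
$$w_\pi(Q)=\max_{y:\ \pi_y>0}(1-Q_y/\pi_y).$$
This is the smallest $w\in[0,1]$ for which $Q=(1-w)\pi+w\tilde Q$ with a probability vector $\tilde Q$. The function $w_\pi$ is convex and continuous, $w_\pi(\pi)=0$, and
$$|Q-\pi|_2^2\le2w_\pi(Q),\qquad w_\pi(Q)\le w_\pi(\pi')+w_{\pi'}(Q).\tag{9}$$
The second inequality follows from $Q\ge(1-w_{\pi'}(Q))(1-w_\pi(\pi'))\pi$.

For a Borel set $B$, a map $\eta_0\in\mathcal H$, and $0<\gamma<\lambda(B)$, define
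$$K(\pi,B,\eta_0,\gamma)=\Big\{\eta\in\mathcal H:\ \eta=\eta_0\text{ outside }B,\ \int_Bw_\pi(\eta(x))\,dx\le\gamma\Big\}.$$
This set $K$ is nonempty, convex and norm closed, hence weakly compact. Let $\eta^*$ be a point of continuity of $\Phi|_K$, and put $T=\{x\in B:\eta^*(x)=\pi\}$. We claim that
$$\lambda(B\setminus T)\le\gamma.\tag{10}$$

On $B$, write $\eta^*=(1-w)\pi+w\tilde Q$, with $w=w_\pi(\eta^*)$ and $\tilde Q$ measurable. For $I\in\mathcal P_m$, choose a Borel set $E_I\subset I\cap B$ of measure $\int_{I\cap B}w$, taking $E_I=\emptyset$ if this integral vanishes. Define $\eta_m$ to be $\int_{I\cap B}w\tilde Q\big/\int_{I\cap B}w$ on $E_I$, to be $\pi$ on the rest of $B$, and to be $\eta_0$ outside $B$.

Then $\lambda\{x\in B:\eta_m(x)\ne\pi\}\le\gamma$, so $\eta_m\in K$. The maps $\eta_m$ and $\eta^*$ have the same integral over every cell of $\mathcal P_m$, so $\eta_m\to\eta^*$ weakly. By continuity of $\Phi|_K$ at $\eta^*$, they converge in norm, and a subsequence converges almost everywhere. Fatou's lemma gives (10).

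**Part 2:** *Definition of $\Psi$.* By (10), the measure $\nu_{\eta^*}(T\times\cdot)$ on $\mathcal A$ has mass $\lambda(T)>0$. By (c), it is concentrated on the closed set $\Gamma(\pi)$. Let $\Psi(\pi)$ be the union of the supports of these measures, taken over all $B,\eta_0,\gamma$ and all continuity points $\eta^*$. Then $\emptyset\ne\Psi(\pi)\subset\Gamma(\pi)$.

**Part 3:** *Lower semicontinuity.* Let $O\subset\mathcal A$ be open and $a\in\Psi(\pi)\cap O$. Take $K=K(\pi,B,\eta_0,\gamma)$, $\eta^*$ and $T$ that witness $a\in\Psi(\pi)$. Choose a continuous $h:\mathcal A\to[0,1]$ that vanishes outside $O$ and has $h(a)>0$. Put
$$J(\eta)=\int\mathbf 1_T(x)h(b)\,\nu_\eta(d(x,b)),\qquad m=J(\eta^*)\in(0,\lambda(T)].$$
The function $\mathbf 1_T$ can be approximated in $L_1(\lambda)$ by continuous functions, and every $\nu_\eta$ has first marginal $\lambda$. Hence $J|_K$ is continuous at $\eta^*$. In particular, there is $r>0$ such that
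$$J(\eta)>m/2\qquad\text{for all }\eta\in K\text{ with }\|\eta-\eta^*\|_{L_2}<r.\tag{11}$$

Fix $s\in(0,1)$ with $4s<r^2$ and $s\gamma<m$. Let $\pi'$ lie in the open neighborhood $\{w_\pi<s\gamma/2\}$ of $\pi$. Let $\eta_1$ equal $(1-s)\eta^*+s\pi$ on $B$ and $\eta_0$ elsewhere, and set
$$K'=K(\pi',T,\eta_1,s\gamma/2).$$
For $\eta\in K'$, convexity of $w_\pi$ and (9) give
$$\int_{B\setminus T}w_\pi(\eta)\le(1-s)\gamma,\qquad\int_Tw_\pi(\eta)\le s\gamma .$$
Thus $\eta\in K$. By (9) again, $\|\eta-\eta^*\|_{L_2}^2\le2s^2+2s\gamma<r^2$. So (11) holds throughout $K'$.

Now let $\eta'$ be a continuity point of $\Phi|_{K'}$, and put $T'=\{x\in T:\eta'(x)=\pi'\}$. Applying (10) to $K'$ yields $\lambda(T\setminus T')\le s\gamma/2$. Therefore
$$\nu_{\eta'}(T'\times O)\ge J(\eta')-s\gamma/2>0 .$$
The support of $\nu_{\eta'}(T'\times\cdot)$ meets $O$, and it is contained in $\Psi(\pi')$. This holds for every $\pi'$ in a neighborhood of $\pi$, which proves (a). $\blacksquare$

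### 3.5 Proof of Theorem 2.8

Replicable algorithms avoid unstable decisions by comparing an estimate with a random threshold drawn from a shared seed [7]. We let the rank of the test input play the role of that seed.

**Part 1:** *The rule.* We may assume that $L\le1$ and that $\sigma$ is nondecreasing. Define $n_0=1$ and $n_{j+1}=\max\{\sigma(n_j),n_j^2+1\}$, and set $t_n=1+\sqrt j$ for $n_j\le n<n_{j+1}$. Since $\sigma(n)\le n_{j+2}$ for these $n$,
$$t_n\uparrow\infty,\qquad t_{\sigma(n)}-t_n\to0,\qquad2^{t_n}=O(\log n).\tag{12}$$

Order $\mathcal A$, and for $\theta\ge0$ let $a(Q,\theta)$ be the first action with $\operatorname{reg}(Q,a)\le\theta$. Let $F$ and $F_n$ be the true and the empirical distribution function of $X$. Let $Q_k(x)$ and $\hat Q_k(x)$ be the true and the empirical law of $Y$ given that $X$ lies in the cell of $\mathcal P_k$ containing $x$. On a cell of mass zero, use a fixed default law. If $x$ occurs in the sample, let $\hat Q(x)$ be the empirical law of the labels observed at $x$. Define
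$$f_{D,n}(x)=\begin{cases}a\big(\hat Q(x),n^{-1/4}\big)&\text{if }x\in\{X_1,\dots,X_n\},\\[2pt] a\big(\hat Q_k(x),F_n(x)/k\big),\quad k=\lfloor t_n+F_n(x)\rfloor,&\text{otherwise.}\end{cases}$$
We compare this rule with the nonrandom functions
$$h_t(x)=\begin{cases}a(\eta(x),0)&\text{if }\mu\{x\}>0,\\[2pt] a\big(Q_k(x),F(x)/k\big),\quad k=\lfloor t+F(x)\rfloor,&\text{otherwise,}\end{cases}\qquad t\ge1 .$$

**Part 2:** *Properties of $h_t$.* Let $C=\{x:\mu\{x\}=0\}$. If $V$ is uniform on $[0,1]$ and independent of $X$, then $F(X-)+V\mu\{X\}$ is uniform, and it equals $F(X)$ when $X\in C$. Hence
$$\mu\{x\in C:F(x)\in B\}\le\lambda(B)\qquad\text{for all Borel sets }B\subset[0,1].\tag{13}$$
The set of $z\in[0,1]$ with $\lfloor t+z\rfloor\ne\lfloor t'+z\rfloor$ has measure at most $|t-t'|$. Thus
$$\mu\{h_t\ne h_{t'}\}\le|t-t'|.\tag{14}$$

By martingale convergence, $L(Q_k(x),a)\to L(\eta(x),a)$ for all $a$ and $\mu$-almost all $x$. On $C$, the action $h_t(x)$ has regret at most $1/k$ under $Q_k(x)$. At an atom, it is optimal. So $\operatorname{reg}(\eta(x),h_t(x))\to0$ almost everywhere, and (1) gives
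$$\mathcal R_{\mathrm P}(h_t)\to\mathcal R^*_{\mathrm P}\qquad(t\to\infty).\tag{15}$$

**Part 3:** *The rule follows $h_{t_n}$.* We show that
$$\mu\{f_{D,n}\ne h_{t_n}\}\to0\qquad\text{almost surely.}\tag{16}$$

Let $x$ be an atom. Almost surely it eventually occurs in the sample. By Hoeffding's inequality and the Borel–Cantelli lemma, its empirical regrets differ from the true ones by $O(n^{-1/3})$. Eventually, therefore, exactly the optimal actions pass the threshold $n^{-1/4}$, and $f_{D,n}(x)=a(\eta(x),0)$. There are countably many atoms, so their contribution to (16) tends to zero by dominated convergence.

The sample points in $C$ form a $\mu$-null set. At the other points of $C$, only the levels $k\in\{\lfloor t_n\rfloor,\lfloor t_n\rfloor+1\}$ are used. Together these levels have at most $2^{t_n+2}$ cells. Apply the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities and the Borel–Cantelli lemma. Almost surely, for all large $n$, we have $\|F_n-F\|_\infty\le n^{-1/3}$, and the empirical means of $\mathbf 1_I(X)$ and $\mathbf 1_I(X)L(Y,a)$ are within $n^{-1/3}$ of their expectations for all these cells $I$ and all $a$.

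On a cell with $\mu(I)\ge n^{-1/6}$, the empirical and true regrets then differ by at most $4n^{-1/6}$. A disagreement at $x\in C\setminus\{X_1,\dots,X_n\}$ thus requires one of the following.

1. The point $x$ lies in one of these cells with $\mu(I)<n^{-1/6}$.
2. The number $t_n+F(x)$ is within $n^{-1/3}$ of an integer.
3. For one of the two levels $k$ and some action $a$, we have $|F(x)-k\operatorname{reg}(Q_k(x),a)|\le5kn^{-1/6}$.

The quantity $k\operatorname{reg}(Q_k(x),a)$ takes at most $|\mathcal A|\,2^{t_n+2}$ values. By (13), the three sets have total measure $O(|\mathcal A|\,t_n2^{t_n}n^{-1/6})$, which tends to zero by (12). This proves (16).

Consistency follows from (15), (16) and the boundedness of $L$. Finally, for $n\le m\le\sigma(n)$, (14) gives
$$\mu\{f_{D,n}\ne f_{D',m}\}\le\mu\{f_{D,n}\ne h_{t_n}\}+(t_{\sigma(n)}-t_n)+\sup_{i\ge n}\mu\{f_{D',i}\ne h_{t_i}\}.$$
The right-hand side does not depend on $m$, and it tends to zero almost surely by (12) and (16). $\blacksquare$
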